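# A Short Proof of the Bias Formula behind the Optimizer's Information Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimizer's Information Criterion of Iyengar, Lam and Wang rests on a formula for the order-$1/n$ bias of the in-sample cost of a data-driven decision. We give a short, self-contained proof of this formula for all of their procedures, including the nonsmooth, constrained and distributionally robust ones. One comparison inequality replaces a Lipschitz cost by a linear cost, whose overfitting is computed by completing a square. It linearizes the evaluation gap, linearizes the optimizer, and justifies taking expectations. The original statement omits integrability conditions that its proof uses, and we show that it is false without them. We make these conditions explicit. For exact empirical optimization, our uniform integrability condition is necessary and sufficient.

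## 1. Introduction

Suppose the mean of a known cost $h(x;\xi)$ is to be minimized, while the distribution $P$ of $\xi$ is seen only through i.i.d. samples $\xi_1,\dots,\xi_n$ with empirical distribution $P_n$. A data-driven procedure fits a parameter $\hat\theta\in\Theta\subset\mathbb R^d$ and outputs a decision $x^*(\hat\theta)$. Write $\ell_\theta(\xi)=h(x^*(\theta);\xi)$ and $Pv=\int v\,dP$. The expected true cost and the in-sample cost are
$$A=\mathbb E[P\ell_{\hat\theta}],\qquad \hat A_o=P_n\ell_{\hat\theta}.$$

Let $\theta^*$ be the population solution, $g=\nabla_\theta\ell_{\theta^*}$, and $\mathrm{IF}$ the influence function of the procedure. Theorem 1 of Iyengar, Lam and Wang (2023), hereafter ILW, states that
$$A=\mathbb E[\hat A_o]+A_c+o(1/n),\qquad A_c:=-\tfrac1n\,P[g^\top \mathrm{IF}].\tag{1}$$
Our goal is to prove (1) by elementary means.

### 1.1. Our Contributions

Since $\theta^*$ is deterministic,
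$$A-\mathbb E[\hat A_o]=\mathbb E[D_n],\qquad D_n:=(P-P_n)(\ell_{\hat\theta}-\ell_{\theta^*}).\tag{2}$$
We expand this single centered quantity to first order. The remainder is controlled by Lemma 1, whose proof uses Jensen's inequality and symmetry and makes no distinction between smooth and nonsmooth costs. We also prove the asymptotic linearity of each procedure rather than citing it.

One qualification is needed. The printed hypotheses of ILW control $\hat\theta$ only in probability, and for estimate-then-optimize they put no envelope on the cost. They do not imply (1), as Examples 1 and 2 show. We therefore prove the theorem with two conditions made explicit:

- the local Lipschitz envelope that ILW impose on end-to-end procedures is imposed on all procedures;
- $nD_n$ is uniformly integrable, a property that the original proof uses implicitly.

Appendix EC.1 matches the remaining hypotheses with theirs and corrects two misstatements in the constrained case.

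### 1.2. Comparison with Benchmark Proofs

We know of no other proof of (1) in this generality. The natural alternative to ILW is to assemble one from empirical process theory, using Lemma 19.31 and Theorems 5.23 and 5.52 of van der Vaart (1998). Table 1 compares the three routes.

**Table 1.** Ingredients of the proofs.

| | ILW | Empirical process route | This paper |
|---|---|---|---|
| Smooth costs | two second-order expansions | bracketing entropy and chaining | Lemma 1 |
| Costs with kinks | separate mollification | bracketing entropy and chaining | Lemma 1 |
| Linearity of minimizers | cited case by case | peeling, then a quadratic expansion | Lemma 1 and a quadratic expansion |
| Passage to expectations | implicit | further moment bounds | Lemma 1 |

**Notation.** We translate the parameter so that $\theta^*=0$, an interior point of $\Theta$. We write $G_n=\sqrt n(P_n-P)$ and $|\cdot|$ for the Euclidean norm, and abbreviate "uniformly integrable" as UI. Constants $C$ may change from line to line. The costs $\ell_\theta$ are integrable, and $A$ and $\mathbb E[\hat A_o]$ are finite.

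## 2. Main Results

**Definition 1 (Procedures).**

(a) *Estimate-then-optimize (ETO)* fits $\hat\theta$ by minimizing $P_n\phi_\theta$ for a criterion $\phi$ that need not involve $h$. Put $\psi_\theta=\nabla\phi_\theta$.

(b) The other procedures minimize
$$M_n(\theta)=P_n\ell_\theta+\lambda R(x^*(\theta))+\rho_n(\ell_\theta)$$
over $\Theta$, subject to finitely many (possibly no) constraints $c_j(\theta)\le0$ or $c_j(\theta)=0$.

- *Integrated estimation-and-optimization and end-to-end (IEO/E2E):* $\lambda=0$ and $\rho_n=0$.
- *Regularized (R-E2E):* $\lambda$ is fixed and $\rho_n=0$.
- *Distributionally robust (DR-E2E):* $\lambda=0$ and, for a radius $\epsilon_n=O(1/n)$,
$$\rho_n(v)=\sup\{(Q-P_n)v:\ Q\ll P_n,\ P_nf(dQ/dP_n)\le\epsilon_n\}.$$
Here $f$ is convex, $f(1)=0$ and $0<f''(1)<\infty$.

In case (b), $\theta^*$ minimizes $M(\theta)=P\ell_\theta+\lambda R(x^*(\theta))$ under the same constraints.

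Call a family $m_\theta(\xi)$ *regular* if it a.s. has a derivative $\dot m(\xi)$ at $0$, with $P|\dot m|^2<\infty$, and the Lipschitz constant $\omega_\delta(\xi)$ of $\theta\mapsto m_\theta(\xi)-\dot m(\xi)\theta$ on $\{|\theta|\le\delta\}$ satisfies $P\omega_\delta^2\to0$ as $\delta\downarrow0$.

**Assumption 1 (Cost).** The family $\ell_\theta$ is regular.

This holds for the piecewise smooth costs of ILW whenever they have a square-integrable Lipschitz constant near $0$ (Appendix EC.1).

**Assumption 2 (Procedure).** We have $\hat\theta\to0$ in probability, and the following hold.

(a) *ETO.* The family $\psi_\theta$ is regular, $P\psi_0=0$, $P|\psi_0|^2<\infty$, and $V=P\dot\psi$ is invertible. Moreover $P_n\psi_{\hat\theta}=o_p(n^{-1/2})$.

(b) *Other procedures.* Let $J$ index the constraints active at $0$, and let $\mathcal T=\{s:\nabla c_j(0)^\top s=0,\ j\in J\}$.

1. $M$ is twice differentiable at $0$, and the $c_j$ are $C^2$ near $0$. The active constraints are affine or have linearly independent gradients at $0$.
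2. For some multipliers $\alpha_j$, the Lagrangian $M+\sum_{j\in J}\alpha_jc_j$ is stationary at $0$, and its Hessian $H$ there is positive definite on $\mathcal T$.
3. $\hat\theta$ is feasible, $c_j(\hat\theta)=0$ for $j\in J$, and $M_n(\hat\theta)$ is within $o_p(1/n)$ of the optimal value.
4. For DR-E2E, $\ell_0$ and $g$ are bounded and $\operatorname{Var}_P(\ell_0)>0$.

**Definition 2 (Influence Functions).** For ETO, $\mathrm{IF}=-V^{-1}\psi_0$. Otherwise
$$\mathrm{IF}=-\Gamma(g-Pg),\qquad \Gamma=(\Pi H\Pi)^\dagger,$$
where $\Pi$ is the orthogonal projection onto $\mathcal T$ and $\dagger$ is the pseudo-inverse. Without constraints, $\Gamma=H^{-1}$.

**Theorem 1 (Bias Formula).** *Under Assumptions 1 and 2, the following hold for every procedure in Definition 1.*

*(a) $nD_n=U_n+o_p(1)$, where $\{U_n\}$ is UI and $\mathbb E U_n=nA_c$ for every $n$.*

*(b) If $\{nD_n\}$ is UI, then (1) holds. For exactly solved IEO/E2E, the converse also holds.*

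*(c) $\{nD_n\}$ is UI whenever $\mathbb E|\hat\theta|^2=O(1/n)$ and $\theta\mapsto\ell_\theta(\xi)$ has a square-integrable Lipschitz constant on $\Theta$.*

The hypothesis in (b) asks for no more than the original proof uses. That proof takes the linearization error of $\hat\theta$ to have second moment $o(1/n)$, and it takes expectations of Taylor remainders. Read as $L^1$ bounds, these steps give $nD_n-U_n\to0$ in $L^1$, which makes $\{nD_n\}$ UI.

The theorem follows from two lemmas.

**Lemma 1 (Comparison with a Linear Cost).**

*(a) Let $0\in T\subset\mathbb R^d$. Suppose $r_0=0$ and $t\mapsto r_t(\xi)$ is $\omega(\xi)$-Lipschitz on $T$, with $P\omega^2<\infty$. For $\eta>0$, put*
$$S_n=n\sup_{t\in T}\big\{|(P_n-P)r_t|-\eta|t|^2\big\}.$$
*Then $\mathbb ES_n\le 2d^2P\omega^2/\eta$, and $\{S_n\}$ is UI.*

*(b) Under Assumption 1, every random sequence $\theta_n=o_p(1)$ satisfies*
$$(P_n-P)(\ell_{\theta_n}-\ell_0)=\theta_n^\top(P_n-P)g+o_p(|\theta_n|^2+1/n).\tag{3}$$

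**Lemma 2 (Linearity of the Estimator).** *Under Assumptions 1 and 2,*
$$\sqrt n\,\hat\theta=G_n\mathrm{IF}+\beta_n+o_p(1),\tag{4}$$
*where $\beta_n$ is deterministic and bounded. It is zero except for DR-E2E.*

Substituting (4) into (3) gives $nD_n=-(G_ng)^\top(G_n\mathrm{IF}+\beta_n)+o_p(1)$, and the leading term has mean $-P[g^\top\mathrm{IF}]$. Appendix EC.2 gives the complete proofs.

### 2.1. Unpacking the Integrability Conditions

Both examples below satisfy the printed hypotheses of ILW's Theorem 1 and violate (1). In both, $\xi=(Y,W)$, where $Y$ is uniform on $\{\pm1\}$ and $1/W$ is independent of $Y$ and uniform on $(0,1)$. We take $\Theta=(-2,2)$ and write $\bar Y=P_nY$. In both, $g=-2Y$ and $\mathrm{IF}=Y$, so $A_c=2/n$.

**Example 1 (Rare Solver Failure).** Take E2E with $\ell_\theta=(\theta-Y)^2$. Let $\hat\theta=\operatorname{sign}\bar Y$ if $W_1>n^{1/4}$, and $\hat\theta=\bar Y$ otherwise. Then $\hat\theta$ is exactly optimal with probability tending to one. But $D_n=2\hat\theta\bar Y$, so $\mathbb ED_n\ge2n^{-1/4}\mathbb E|\bar Y|$, which is of order $n^{-3/4}$.

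**Example 2 (ETO without an Envelope).** Let $\chi$ be smooth, odd and supported in $\{1\le|s|\le2\}$, with $\int_1^2\chi(s)s^{-2}ds=1$. Then $\mathbb E\chi(W\theta)=\theta$ for $|\theta|\le1$. Take
$$h(x;\xi)=(x-Y)^2+Y\chi(Wx),$$
the model $P_\theta=N(\theta,1)\otimes\delta_0$, and $\phi_\theta=(\theta-Y)^2/2$. Then $x^*(\theta)=\theta$, $\hat\theta=\bar Y$ and $P\ell_\theta=\theta^2+1$. The cost is smooth and bounded on $\Theta$, yet
$$\mathbb ED_n=2\mathbb E\bar Y^2-\mathbb E[Y_1\chi(W_1\bar Y)]=2/n-\mathbb E[Y_1\bar Y]=1/n.$$

## 3. Generalizations

Apart from the converse in (b), the proof of Theorem 1 uses the procedure only through (4). It therefore applies to any estimator satisfying (4) with a centered, square-integrable $\mathrm{IF}$. This covers the bias formula in ILW's Proposition 1, under the same integrability conditions and without second derivatives of the cost. Contextual problems are included by letting $\xi$ contain the covariate.

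In a standard setting, the uniform integrability is automatic.

**Corollary 1 (Exact Optimization on a Bounded Set).** *Consider exactly solved IEO/E2E under Assumptions 1 and 2. Suppose $\Theta$ is bounded and $\ell_\theta$ has a square-integrable Lipschitz constant on $\Theta$. Suppose also that $M-M(0)$ is bounded away from zero on the feasible points outside each neighborhood of $0$. Then (1) holds.*

## 4. Comparison with Existing Methods

**Bias formulas.** Formula (1) is due to ILW. It extends the corrections of Akaike (1974), Takeuchi (1976), and Konishi and Kitagawa (1996), the last of which already pairs a gradient with an influence function. The need for moment conditions in such corrections is known; see Findley and Wei (2002).

**Contraction and offsets.** The replacement step in Lemma 1 is a version of the key step in Maurer's (2016) vector contraction inequality, which extends an argument of Meir and Zhang (2003). Subtracting a quadratic, and completing the square for a linear class, is the offset method of Liang, Rakhlin and Sridharan (2015). Our simplification comes from combining the two and applying them to the first-order remainder of the cost.

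**Asymptotics of optimizers.** Property (3) is a form of Pollard's (1985) stochastic differentiability. Remainder bounds with a small quadratic term appear in Kim and Pollard (1990). Our comparison of two approximate minimizers follows van der Vaart (1998, Theorem 5.23), and the constrained asymptotics go back to Shapiro (1989). The variance expansion of $\rho_n$ is known from Lam (2016) and Duchi, Glynn and Namkoong (2021), and the drift $\beta_n$ appears in Lam (2021). We reprove the forms of these results that we need.

# Appendices

## EC.1. Further Discussions in Section 2

This appendix relates our assumptions to those of ILW. The proofs in EC.2 do not depend on it.

### EC.1.1. Verification of Assumption 1

ILW take $\ell_\theta(\xi)=u(v_\theta(\xi))$, where $v$ is $C^2$ in $\theta$ and $u$ is locally Lipschitz with finitely many kinks. As in their proof, we understand $u$ to be continuously differentiable between its kinks. The gradient $g$ in (1) is understood to exist a.s.

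If $v_0(\xi)$ is not a kink, then $\ell_\theta(\xi)$ is $C^1$ near $0$. If it is a kink, existence of $g(\xi)$ forces $\nabla v_0(\xi)=0$. In both cases $\omega_\delta(\xi)\to0$. A local Lipschitz constant $K\in L^2(P)$ gives $|g|\le K$ and $\omega_\delta\le2K$, so $\ell$ is regular by dominated convergence. The same argument applies to $\psi$ under their ETO conditions.

### EC.1.2. Verification of Assumption 2

**Consistency.** Their uniform laws of large numbers give, in cases (a) and (b) respectively,
$$|P\psi_{\hat\theta}|\le|P_n\psi_{\hat\theta}|+\sup_\theta|(P_n-P)\psi_\theta|=o_p(1),$$
$$M(\hat\theta)-M(0)\le2\sup_\theta|M_n(\theta)-M(\theta)|+o_p(1)=o_p(1).$$
Their separation conditions then give $\hat\theta=o_p(1)$. For unconstrained DR-E2E they assume an interior KKT solution and separation of the gradient. There the first display applies to $\nabla\ell$, because by (EC.2) reweighting changes a bounded mean by $O(n^{-1/2})$.

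**Curvature.** At an unconstrained minimizer, their invertible Hessian is positive definite. With constraints, they assume stationarity, tangential positive definiteness and binding of the active constraints at $\hat\theta$, as we do.

**Constraints.** Their constrained conditions list neither consistency nor an envelope. Their proof invokes results of Duchi and Ruan (2021) for convex problems, where both hold. Consistency is standard for convex objectives with a unique minimizer. For the envelope, the convex function $r_\theta=\ell_\theta-\ell_0-g^\top\theta$ satisfies $0\le r_\theta\le(\nabla\ell_\theta-g)^\top\theta\in L^2(P)$. Its Lipschitz constant near $0$ is at most a constant times its maximum over the vertices of a surrounding cube.

Two printed statements need correction.

- Their linear independence condition includes the objective's gradient, which contradicts the KKT equation. It should concern only the active constraints.
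- Their Definition 4 has $\Pi H^\dagger\Pi$, whereas their trace formula after Theorem 1 has $(\Pi H\Pi)^\dagger$. The latter is correct; see also Davis, Drusvyatskiy and Jiang (2024). For instance, take $H=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Minimizing $\frac12\theta^\top H\theta+z^\top\theta$ subject to $\theta_2=0$ gives $\theta_1=-z_1/2$, not $-2z_1/3$.

Finally, stationarity gives $\Gamma\nabla M(0)=0$. Hence our $\mathrm{IF}$ equals $-\Gamma\nabla_\theta[\ell_\theta+\lambda R(x^*(\theta))]$ at $\theta=0$, the uncentered form that ILW use.

## EC.2. Proofs in Section 2

We use two standard facts about uniform integrability.

- $\{X_n\}$ is UI if and only if $\sup_n\mathbb E(|X_n|-a)_+\to0$ as $a\to\infty$.
- Nonnegative integrable variables that converge in distribution, with means converging to the finite mean of the limit, are UI (Billingsley 1999, Theorem 3.6).

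By the central limit theorem, the second fact gives:

**(U)** If $X_i$ are i.i.d., centered and square-integrable, then $\{n^{-1}|\sum_{i\le n}X_i|^2\}$ is UI.

### EC.2.1. Proof of Theorem 1

**Part (a).** By (4), $\hat\theta=O_p(n^{-1/2})$. Hence (3) and (4) give $nD_n=U_n+o_p(1)$, where
$$U_n=-(G_ng)^\top(G_n\mathrm{IF}+\beta_n).$$
Since $|U_n|\le|G_ng|^2+|G_n\mathrm{IF}|^2+|\beta_n|^2$, the sequence is UI by (U). Independence of the samples and $P\,\mathrm{IF}=0$ give $\mathbb EU_n=-P[g^\top\mathrm{IF}]$.

**Part (b).** If $\{nD_n\}$ is UI, then $nD_n-U_n\to0$ in $L^1$, and (1) follows from (2).

For exactly solved IEO/E2E,
$$D_n=(P\ell_{\hat\theta}-P\ell_0)+(P_n\ell_0-P_n\ell_{\hat\theta})\ge0.$$
Thus $(U_n-nD_n)_+\le|U_n|$, so $\mathbb E(U_n-nD_n)_+\to0$ by (a). If (1) holds, then also $\mathbb E(U_n-nD_n)\to0$. Together these give $\mathbb E|U_n-nD_n|\to0$, so $\{nD_n\}$ is UI.

**Part (c).** Apply Lemma 1(a) to $r_t=\ell_t-\ell_0$ on $T=\Theta$. Then $n|D_n|\le S_n+\eta n|\hat\theta|^2$, so
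$$\sup_n\mathbb E(n|D_n|-a)_+\le\sup_n\mathbb E(S_n-a)_++C\eta.$$
Let $a\to\infty$ and then $\eta\to0$. $\square$

### EC.2.2. Proof of Lemma 1

**Step 1: Replacing one sample by a linear function.** Let $\xi,\xi'$ be independent draws from $P$. Independently, let $e$ be uniform on the $2d$ vectors $\pm d\,e_j$, where $e_j$ are the coordinate vectors. Then $\mathbb E|e^\top v|=\sum_j|v_j|\ge|v|$ for every $v$. The vector $\zeta=(\omega(\xi)+\omega(\xi'))e$ is symmetric, and $\mathbb E|\zeta|^2\le4d^2P\omega^2$.

Suppose $T$ is finite, and put $Y_t=r_t(\xi)-r_t(\xi')$. For any $F:T\to\mathbb R$,
$$
\begin{aligned}
\mathbb E\max_t\,[F(t)+r_t(\xi)-Pr_t]
&\le\mathbb E\max_t\,[F(t)+Y_t]\\
&=\tfrac12\,\mathbb E\max_{s,t}\,[F(s)+F(t)+Y_s-Y_t]\\
&\le\tfrac12\,\mathbb E\max_{s,t}\,[F(s)+F(t)+|\zeta^\top(s-t)|]\\
&=\mathbb E\max_t\,[F(t)+\zeta^\top t].
\end{aligned}\tag{EC.1}
$$
The first line is Jensen's inequality in $\xi'$. The second holds because $Y$ and $-Y$ have the same law. The third uses $Y_s-Y_t\le\mathbb E_e|\zeta^\top(s-t)|$ and Jensen's inequality in $e$. In the last, the absolute value can be dropped by exchanging $s$ and $t$, and $\zeta$ is symmetric.

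**Step 2: Completing the square.** Fix $a\ge0$. Take $F(0)=a$ and $F(t)=-n\eta|t|^2$ for $t\ne0$. Let $\zeta_i$ be i.i.d. copies of $\zeta$, independent of the data. Apply (EC.1) to each sample in turn, conditioning on the other terms and absorbing them into $F$. This gives
$$\mathbb E\max_t\,[F(t)+n(P_n-P)r_t]\le\mathbb E\max_t\Big[F(t)+\sum_i\zeta_i^\top t\Big]\le\mathbb E\max(a,Z_n),$$
where
$$Z_n=\sup_{t\in\mathbb R^d}\Big[\sum_i\zeta_i^\top t-n\eta|t|^2\Big]=\frac{|\sum_i\zeta_i|^2}{4n\eta}.$$

The left side is $\mathbb E\max(a,S_n^+)$, where $S_n^+$ is defined like $S_n$ but without the absolute value. Applying the same bound to $-r$ and adding gives
$$\mathbb E(S_n-a)_+\le2\,\mathbb E(Z_n-a)_+.$$
The right side does not depend on $T$. The inequality therefore extends to general $T$, by continuity and monotone convergence along a countable dense subset. Taking $a=0$ gives the bound on $\mathbb ES_n$. Letting $a\to\infty$ and using (U) shows that $\{S_n\}$ is UI. This proves (a).

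**Step 3: The first-order remainder.** Apply (a) to $r_t=\ell_t-\ell_0-g^\top t$ on $\{|t|\le\delta\}$. By Markov's inequality for $S_n\ge0$,
$$\Pr\big(|(P_n-P)r_{\theta_n}|>\eta(|\theta_n|^2+1/n)\big)\le\Pr(|\theta_n|>\delta)+2d^2P\omega_\delta^2/\eta^2.$$
Let $n\to\infty$ and then $\delta\to0$. As $\eta>0$ is arbitrary, this proves (b). $\square$

### EC.2.3. Proof of Lemma 2

**ETO.** Let $\omega_\delta$ be the modulus in the regularity of $\psi$. When $|\hat\theta|\le\delta$,
$$|P_n\psi_{\hat\theta}-P_n\psi_0-(P_n\dot\psi)\hat\theta|\le|\hat\theta|\,P_n\omega_\delta.$$
Since $\delta$ is arbitrary, consistency and the law of large numbers give
$$P_n\psi_0+V\hat\theta=o_p(|\hat\theta|+n^{-1/2}).$$
As $V$ is invertible, this yields first $\hat\theta=O_p(n^{-1/2})$ and then (4) with $\beta_n=0$.

**The robust term.** Subtracting the tangent at $1$ from $f$, and rescaling $f$ and $\epsilon_n$, we may assume $f(1+w)=w^2/2+o(w^2)$. By convexity, $f(1+w)\ge c\min(w^2,|w|)$ for some $c>0$.

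Write $1+w_i=(dQ/dP_n)(\xi_i)$. Feasible weights satisfy $\sum_iw_i=0$ and $\sum_if(1+w_i)\le n\epsilon_n=O(1)$, so $\sum_iw_i^2\le C$. By the Cauchy–Schwarz inequality, for every feasible $Q$ and every $v$,
$$|(Q-P_n)v|\le Cn^{-1/2}(P_nv^2)^{1/2}.\tag{EC.2}$$

Next let $v$ range over uniformly bounded functions whose sample standard deviations $\sigma_n(v)$ are bounded away from zero. Put $a_i=\sqrt{2\epsilon_n}\,(v(\xi_i)-P_nv)/\sigma_n(v)$. Then $\sum_ia_i^2=2n\epsilon_n$, and $\max_i|a_i|\to0$ uniformly in $v$. Young's inequality gives $w_ia_i\le f(1+w_i)+(1+o(1))a_i^2/2$, so $\sum_iw_ia_i\le(2+o(1))n\epsilon_n$. Conversely, for fixed $\eta\in(0,1)$, the weights $w=(1-\eta)a$ are feasible for large $n$ and attain $2(1-\eta)n\epsilon_n$. Hence, uniformly in $v$,
$$\rho_n(v)=(1+o(1))\sqrt{2\epsilon_n}\,\sigma_n(v).\tag{EC.3}$$

The function $\sigma(s)=\operatorname{Var}_P(\ell_0+g^\top s)^{1/2}$ is smooth near $0$. Define the bounded deterministic vector $b_n=\sqrt{2n\epsilon_n}\,\nabla\sigma(0)$ and the convex function
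$$q_n(s)=\sqrt n\,[\rho_n(\ell_0+g^\top s)-\rho_n(\ell_0)]-b_n^\top s.$$
For small fixed $\delta$, (EC.3) and the law of large numbers for the first two moments of $(\ell_0,g)$ give $\max_{|s|=\delta}|q_n(s)|\le C\delta^2+o_p(1)$. Since $q_n$ is convex and $q_n(0)=0$, for $|t|\le\delta$ we have
$$-q_n(-t)\le q_n(t)\le\frac{|t|}{\delta}\max_{|s|=\delta}q_n(s),$$
and so $|q_n(t)|\le|t|(C\delta+o_p(1))$. By (EC.2), replacing $\ell_0+g^\top t$ by $\ell_t$ changes $\sqrt n\rho_n$ by at most $C|t|(P_n\omega_\delta^2)^{1/2}$, where $\omega_\delta$ is now the modulus of $\ell$. As $\delta$ is arbitrary, every $\theta_n=o_p(1)$ satisfies
$$\rho_n(\ell_{\theta_n})-\rho_n(\ell_0)=n^{-1/2}b_n^\top\theta_n+o_p(n^{-1/2}|\theta_n|).\tag{EC.4}$$
When $\rho_n=0$, this holds with $b_n=0$.

**IEO, E2E, R-E2E and DR-E2E.** Let $\mathcal N=\{\theta:c_j(\theta)=0,\ j\in J\}$. By the implicit function theorem (or directly, for affine constraints), near $0$ this set is a graph $\theta=s+o(|s|)$ over $s=\Pi\theta\in\mathcal T$. Its points near $0$ are feasible, because the inactive inequalities remain strict.

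On $\mathcal N$ the objective $M$ equals the Lagrangian, so $M(\theta)-M(0)=\frac12\theta^\top H\theta+o(|\theta|^2)$. Add (3) and (EC.4), and put $z_n=(G_ng+b_n)/\sqrt n=O_p(n^{-1/2})$. For every $\theta_n=o_p(1)$ in $\mathcal N$,
$$M_n(\theta_n)-M_n(0)=\Phi_n(\Pi\theta_n)+o_p(|\Pi\theta_n|^2+1/n),\qquad \Phi_n(s):=\tfrac12s^\top Hs+z_n^\top s.$$

On $\mathcal T$, the quadratic $\Phi_n$ is minimized at $s_n=-\Gamma z_n=O_p(n^{-1/2})$. Moreover $\Phi_n(s)-\Phi_n(s_n)\ge\mu|s-s_n|^2$ on $\mathcal T$, for a constant $\mu>0$. Put $\hat s=\Pi\hat\theta$, and compare $\hat\theta$ with the point of $\mathcal N$ above $s_n$, which exists and is feasible with probability tending to one. Near-optimality of $\hat\theta$ gives
$$\mu|\hat s-s_n|^2\le o_p(|\hat s|^2+1/n)=o_p(|\hat s-s_n|^2+1/n).$$
Thus $\hat s=s_n+o_p(n^{-1/2})$, and the same holds for $\hat\theta$. This is (4) with $\beta_n=-\Gamma b_n$. $\square$

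## EC.3. Proofs in Section 3

*Proof of Corollary 1.* For some $\mu>0$, we have $M(\theta)-M(0)\ge\mu|\theta|^2$ at all feasible points of $\mathcal N$. Near $0$ this follows from the expansion of the Lagrangian, and elsewhere from separation and boundedness.

Exact optimality gives $D_n\ge M(\hat\theta)-M(0)$. Apply Lemma 1(a) to $r_t=\ell_t-\ell_0$ on $\Theta$ with $\eta=\mu/2$. Then
$$\mu n|\hat\theta|^2\le nD_n\le S_n+\tfrac12\mu n|\hat\theta|^2.$$
Hence $\mathbb E|\hat\theta|^2=O(1/n)$, and parts (c) and (b) of Theorem 1 give (1). $\square$
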